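# Damper Winding Emulation Without a Coupling Limit: Frequency Stability of Loaded Converter Networks with Heterogeneous Line Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional-derivative (PD) droop emulates machine damper windings and counteracts line dynamics. With virtual inertia, however, it is stable only up to a finite coupling strength. This paper shows that the limit disappears when the damper term acts on the converter flux and the flux magnitude follows the frequency. The nonlinear model of each line then splits exactly into the AC power flow and a passive damper.

We consider networks of resistive-inductive lines and loads with such a converter at every bus, ideal inner loops, and constant voltage setpoints. The common damper time constant $\xi$ is at least $6/\omega_0$, about one line period. The lines may have different $R/X$ ratios up to $\rho_{\max}\le 1/3$. We treat all equilibria at nominal frequency with line angles up to $\Delta_{\max}\le 30^\circ$ and neighboring voltage ratios up to $1.2$.

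Suppose the bus dynamics are passive, at least one strictly so, and lag no more than a first-order filter with time constant $T$. We prove local exponential stability for every size, connected topology, and coupling strength if $\rho_{\max}^2T<(\Theta-\rho_{\max})\xi$, where $\Theta=2\cos\Delta_{\max}/(1+\cos\Delta_{\max})$. If $\rho_{\max}^2T>(\Theta+2\rho_{\max}^2)\xi$, some ring network is unstable. On radial networks, and at operating points with equal angles, no bound on the lag is needed and marginally stable buses are allowed.

## I. Introduction

Grid-forming converters can interact adversely with the electromagnetic dynamics of the lines between them. The risk grows as converters are placed electrically closer together. Ideally, a converter would be tuned once and remain stable as lines are added and the dispatch changes.

Saba and Groß [1] certify frequency stability with line dynamics and heterogeneous, possibly marginally stable, buses. Their framework builds on [2], [3] and interprets PD droop as an emulated damper winding. It has three restrictions: all lines share one $R/X$ ratio, the linearization assumes zero power flow, and the susceptance connected to each bus must stay below a finite margin. The last restriction belongs to the control itself, since PD droop with inertia is unstable on a sufficiently short line (Remark 2).

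Other decentralized certificates relax some of these restrictions. The parametric conditions in [4] include voltage droop, but assume a uniform $R/X$ ratio and small angles, and they bound the local susceptance. The influence of the operating point is studied in [5] for lossless quasi-stationary lines. General frequency-domain frameworks are given in [6], [7]. Closest in aim are [8], [9], whose tests admit detailed device models and apply to any topology and line length within a range of $R/X$ ratios. Their multipliers are computed numerically for given devices at given operating points, and [8] leaves the dependence on the operating point open.

This work asks whether damper winding emulation can be designed so that one explicit rule removes all three restrictions. We answer this for networks with an ideal converter at every bus, constant voltage setpoints, and the operating limits of Assumption 1. The contributions are:

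1. We give a local damper law under which a line is exactly its AC power flow model plus a passive system. This holds for large signals and for every $R/X$ ratio up to an explicit bound (Theorem 1).
2. For passive buses, we prove stability of loaded, lossy, meshed networks of any size and coupling strength. The rule relates the damper time constant, the largest $R/X$ ratio, and the phase lag of the buses (Theorem 2).
3. We remove the lag condition for radial networks and for the equal-angle operating point of [1] (Theorem 3).
4. We show that the rule is sharp for this law as $\rho_{\max}\to0$, including its constant (Theorem 4).

Several ingredients have precedents. Droop control of the converter flux appears in [10], and a speed-dependent electromotive force in [11]. A single-converter design with a gain margin independent of grid strength is given in [12]. Our low-frequency multiplier adapts $L^p$-dissipativity estimates [13], [14], with an exponent that depends on frequency. At zero frequency we test against the logarithm of an invariant density, as in [15]. The homotopy argument is standard and is also used in [8]. The ring instability is related to the scale fragility of second-order consensus [16].

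Section II introduces the control, and Sec. III derives the small-signal model. Section IV proves stability, and Sec. V shows the limits of the result. Section VI discusses tuning. The lemmas are proved in the Appendix.

## II. Damper Winding Emulation on the Converter Flux

Time is scaled so that the nominal frequency is $\omega_0=1$. Balanced three-phase signals are complex numbers in a frame rotating at $\omega_0$. A bar denotes complex conjugation.

### A. Converter Control

Converter $n$ has an internal phasor $z_n=V_ne^{j\theta_n}$ with constant $V_n>0$, a frequency deviation $\omega_n=\dot\theta_n$, and an output current $i_n$. Its bus dynamics are

$$
\omega_n=-g_n(s)\,(p_n-p_n^{\rm set}),\qquad p_n=\Re(\bar z_ni_n),\tag{1}
$$

where $g_n$ is real rational, strictly proper, and minimally realized. The converter forms a flux $\psi_n$ and imposes the voltage $v_n$ induced by it:

$$
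\psi_n=-j(1+\omega_n+j\xi\omega_n)z_n,\qquad v_n=\dot\psi_n+j\psi_n.\tag{2}
$$

The damper time constant $\xi>0$ is the same at all buses.

To first order, the flux angle is $\theta_n+\xi\omega_n-\pi/2$. The flux therefore follows the PD droop law $(1+\xi s)g_n(s)$, and its magnitude is proportional to frequency. Explicitly,

$$
v_n=\big[(1+\omega_n)(1+\omega_n+j\xi\omega_n)+(\xi-j)\dot\omega_n\big]z_n .
$$

Since $g_n$ is strictly proper, $\dot\omega_n$ is a function of the controller state and $p_n$. No measurement is differentiated, and no line parameter is used. At an equilibrium with nominal frequency, $v_n=z_n$ and $p_n$ is the terminal active power.

### B. Line Dynamics as a Passive Damper

A line $e=(n,k)$ with inductance $\ell>0$ and $R/X$ ratio $\rho>0$ carries a current $i$ with

$$
\ell\big(\tfrac{d}{dt}+\rho+j\big)i=v_n-v_k.\tag{3}
$$

We omit the index $e$ when discussing one line. Let

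$$
\zeta=\rho+j,\qquad b=\frac1{1+\rho^2},\qquad \sigma=\xi-j,\qquad \alpha=\zeta^{-1}-\sigma=\rho b-\xi+j\rho^2b .
$$

Since $\dot z_n=j\omega_nz_n$, the law (2) is the linear relation $v_n=-j(s+j)(1+\sigma s)z_n$. Hence $j\ell i=W(s)(z_n-z_k)$, where

$$
W(s)=\frac{(1+\sigma s)(s+j)}{s+\zeta}=b\big(1+j\rho+sK(s)\big),\qquad bK(s)=\sigma+\frac{\rho\alpha}{s+\zeta}.\tag{4}
$$

The line contributes $p_{nk}=\Re(\bar z_ni)$ to $p_n$ and $p_{kn}=-\Re(\bar z_ki)$ to $p_k$. Let $p^{\rm pf}_{nk}$ and $p^{\rm pf}_{kn}$ be their AC power flow values, obtained by replacing $i$ with $(z_n-z_k)/(\ell\zeta)$.

**Theorem 1 (Passive line dynamics).** *If $4\xi\ge\rho^3/(1+\rho^2)$, there is a function $\mathcal S\ge0$ of the state such that all trajectories of (1)–(3) satisfy*

$$
\dot{\mathcal S}\le\omega_n(p_{nk}-p_{nk}^{\rm pf})+\omega_k(p_{kn}-p_{kn}^{\rm pf}).\tag{5}
$$

*Proof.* Let $f=\dot z_n-\dot z_k$, and define $\chi$ by $j\ell i=W(0)(z_n-z_k)+\sigma f+\alpha\chi$. By (4), equation (3) becomes $\dot\chi=-\zeta\chi+\rho f$. The right side of (5) equals $\Re\big(\bar f(\sigma f+\alpha\chi)\big)/\ell$.

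Set $\mathcal S=(\xi+\rho b)|\chi|^2/(2\rho\ell)$. The right side of (5) minus the left side, multiplied by $\ell$, is

$$
\xi|f|^2+(\xi+\rho b)|\chi|^2+\Re\big((-2\xi+j\rho^2b)\bar f\chi\big).
$$

This form is nonnegative if $4\xi^2+\rho^4b^2\le4\xi(\xi+\rho b)$, which is the hypothesis. ∎

Theorem 1 does not yet give stability. The power flow of a loaded lossy line is not a gradient, and it can itself excite oscillations. The rest of the paper determines how much damping overcomes this effect.

## III. Power System Model

### A. Network and Operating Point

The network is a finite connected graph with a converter (1), (2) at every bus and a line (3) on every edge. A bus may also supply series resistive-inductive loads. These obey (3) with $v_k=0$ and arbitrary $\ell,\rho>0$.

Fix $0<\rho_{\max}\le1/3$ and $0<\Delta_{\max}\le\pi/6$, and define

$$
\Theta=\frac{2\cos\Delta_{\max}}{1+\cos\Delta_{\max}}\in(0.928,\,1),\qquad T_0=\frac{(\Theta-\rho_{\max})\,\xi}{\rho_{\max}^2}.\tag{6}
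$$

**Assumption 1 (Operating limits).** The damper satisfies $\xi\ge6$. The system is at an equilibrium with nominal frequency. On every line $(n,k)$, the quantities $\Delta=\theta_n-\theta_k$ (modulo $2\pi$) and $\eta=\ln(V_n/V_k)$ satisfy

$$
\rho\le\rho_{\max},\qquad|\Delta|\le\Delta_{\max},\qquad|\eta|\le\ln1.2 .
$$

No bound is placed on inductances, node degrees, power injections, or the number of buses.

The dynamics are invariant under a common rotation of all phasors. We call the equilibrium *stable* if the Jacobian has an algebraically simple eigenvalue at zero and all other eigenvalues have negative real part. This implies local exponential stability modulo rotation.

### B. Closed-Loop Frequency Domain Model

Let $u_n$ be the perturbation of $\theta_n$. Linearization gives

$$
\ell\,\delta p_{nk}=\Re\big[\bar z_nW(s)(z_nu_n-z_ku_k)\big]-\Re\big[\bar z_nW(0)(z_n-z_k)\big]u_n,\tag{7}
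$$

where the real part is taken in the time domain.

Write $K=K_1+jK_2$ with $K_1,K_2$ real rational, and set $c=\cos\Delta$ and $d=\sin\Delta$. Then $(\delta p_{nk},\delta p_{kn})^\top=\beta_eN_e(s)(u_n,u_k)^\top$, where $\beta_e=V_nV_kb/\ell$ and

$$
N_e(s)=\begin{bmatrix}c+\rho d+e^{\eta}sK_1&-(A+B)\\-(A-B)&c-\rho d+e^{-\eta}sK_1\end{bmatrix},\qquad
\begin{aligned}A&=c(1+sK_1),\\B&=d(\rho+sK_2).\end{aligned}\tag{8}
$$

Assumption 1 gives $c\pm\rho d>0$. From (4), for real $\omega$,

$$
K_1(0)=\xi+2\rho^3b,\qquad K_2(0)=\xi\rho-1-2\rho^2b,\tag{9}
$$

$$
h(\omega):=\Im W(j\omega)=(\rho+\xi\omega)\frac{(1+\omega)^2}{\rho^2+(1+\omega)^2}.\tag{10}
$$

Let $Y_n=1/g_n$. Let $\tilde Y_n$ be $Y_n$ plus one term $(V_n^2b/\ell)K_1$ for each load at bus $n$. The closed loop is $Z(s)u=0$, with

$$
Z(s)=\operatorname{diag}\{s\tilde Y_n(s)\}+\sum_e\beta_eN_e(s).\tag{11}
$$

Each $N_e$ is placed in the rows and columns of its endpoints.

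## IV. Stability Analysis

### A. Stability Criteria

**Condition 1 (Passive buses).** In the closed right half-plane, every $Y_n$ has no poles and satisfies $\Re Y_n\ge0$. At least one bus is *damped*, meaning that $\Re Y_n(j\omega)>0$ for all $\omega\ge0$.

**Condition 2 (Phase lag at most $T$).** Every bus satisfies

$$
\Im Y_n(j\omega)\le\omega T\,\Re Y_n(j\omega)\qquad\text{for }0<\omega<\rho_{\max}/\xi .
$$

For example, consider virtual machines with emulated governors,

$$
Y_n(s)=M_ns+D_n+\frac{k_n}{1+T_{{\rm G},n}s},\qquad M_n,D_n>0,\quad k_n,T_{{\rm G},n}\ge0.
$$

They satisfy both conditions with $T=\max_nM_n/D_n$. The marginally stable bus $Y_n=M_ns$ is allowed by Condition 1 but not by Condition 2.

**Condition 3 (Balanced cycles).** There are weights $w_n>0$ with $w_n(c+\rho d)=w_k(c-\rho d)$ on every line $(n,k)$.

Condition 3 always holds on a radial network, where the weights can be assigned one line at a time. It also holds on every topology when all angles are equal.

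### B. Line Inequalities

The following lemmas hold under Assumption 1. In Lemmas 1–3, $u=(u_n,u_k)^\top\in\mathbb C^2$ and $w=(w_n,w_k)^\top$ has positive entries. We call a real function of $u$ *dissipative* if it is nonnegative, and positive whenever exactly one of $u_n,u_k$ is zero.

**Lemma 1 (Fast dynamics).** *For $\omega\ge\rho_{\max}/\xi$, the function $\Im\big(u^HN_e(j\omega)u\big)$ is dissipative.*

This covers the line resonance. It rests on the double zero of (10) at $\omega=-1$, which is the reason for making the flux magnitude proportional to frequency.

**Lemma 2 (Slow dynamics).** *Let $0<\omega<\rho_{\max}/\xi$, $\tau=\omega T_0$, and $q=2+2/\tau^2$.*

*(a) The function $\Re\big[(1-j\tau)\,u^H\operatorname{diag}(|u_n|^{q-2},|u_k|^{q-2})\,N_e(j\omega)u\big]$ is dissipative.*

*(b) If $w_n(c+\rho d)=w_k(c-\rho d)$, then $\Im\big(u^H\operatorname{diag}(w)N_e(j\omega)u\big)$ is dissipative.*

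Part (a) is the main estimate. The symmetric part of $N_e(0)$ is indefinite whenever $\rho d\ne0$, so the quadratic choice $q=2$ fails as $\omega\to0$. Letting $q$ grow connects the passivity argument at high frequency with the maximum principle at steady state.

**Lemma 3 (Steady state).** *With the logarithm taken entrywise,*

$$
w^\top N_e'(0)\mathbf 1\ge-\tfrac12T_0\,w^\top N_e(0)\ln w.
$$

**Lemma 4 (Loads).** *For every $\rho>0$, we have $\Re K_1(j\omega)>0$ for all $\omega\ge0$. Moreover, $|\Im K_1(j\omega)|\le\omega T_0\,\Re K_1(j\omega)$ for $0<\omega<\rho_{\max}/\xi$.*

None of these statements involves the weights $\beta_e$. This is why the coupling strength does not enter the following results.

### C. Main Results

**Theorem 2 (Stability without a coupling limit).** *Let Assumption 1 and Conditions 1 and 2 hold. The equilibrium is stable if*

$$
\rho_{\max}^2\,T<(\Theta-\rho_{\max})\,\xi.\tag{12}
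$$

**Theorem 3 (Arbitrary inertia and marginally stable buses).** *Let Assumption 1 and Conditions 1 and 3 hold. Then the equilibrium is stable.*

*Proof of Theorems 2 and 3.* The function $K_1$ is proper and stable. By Lemma 4, it has nonnegative real part in the closed right half-plane. Thus the $\tilde Y_n$ satisfy Condition 1.

*Step 1: nonzero frequencies.* Suppose $Z(j\omega)u=0$ with $\omega>0$. We write zero as a sum of bus terms and line terms.

- If $\omega\ge\rho_{\max}/\xi$, take $\Im(u^HZu)$. The bus terms are $\omega|u_n|^2\Re\tilde Y_n$, and Lemma 1 applies to the lines.
- If $\omega<\rho_{\max}/\xi$ in Theorem 2, take $\Re[(1-j\tau)u^H\operatorname{diag}\{|u_n|^{q-2}\}Zu]$. Lemma 2(a) applies to the lines. By Condition 2 and Lemma 4, the bus terms satisfy
$$
\omega|u_n|^q(\tau\Re\tilde Y_n-\Im\tilde Y_n)\ge\omega^2(T_0-T)|u_n|^q\,\Re Y_n,
$$
and (12) states that $T<T_0$.
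- If $\omega<\rho_{\max}/\xi$ in Theorem 3, take $\Im(u^H\operatorname{diag}(w)Zu)$. The bus terms are $\omega w_n|u_n|^2\Re\tilde Y_n$, and Lemma 2(b) applies to the lines.

In each case all terms are nonnegative, so all vanish. Hence $u_n=0$ at a damped bus. Dissipativity propagates this zero along every line, and $u=0$. Negative frequencies follow by conjugation.

*Step 2: zero frequency.* The matrix $Z(0)$ is the Laplacian of a strongly connected directed graph with positive weights. Its kernel is spanned by $\mathbf 1$, and it has a positive left null vector $w$. Summing Lemma 3 with the weights $\beta_e$ gives

$$
w^\top Z'(0)\mathbf 1\ge\sum_nw_n\tilde Y_n(0)-\tfrac12T_0\,w^\top Z(0)\ln w=\sum_nw_n\tilde Y_n(0)>0.\tag{13}
$$

The adjugate of $Z(0)$ is a nonzero multiple of $\mathbf 1w^\top$. Thus $\det Z$ has a simple zero at the origin.

*Step 3: the open right half-plane.* Deform the parameters $\eta,\Delta$ in (8) by multiplying $\eta$ and $\operatorname{artanh}(\rho\tan\Delta)$ by $\nu\in[0,1]$ on every line. The bounds of Assumption 1 persist. Condition 3, if assumed, persists with weights $w_n^\nu$. The lemmas concern one matrix $N_e$ at a time, so Steps 1 and 2 apply for every $\nu$, whether or not the deformed angles come from a power flow.

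Each $Y_n$ is improper and positive real, so $Y_n=M_ns+O(1)$ at infinity with $M_n>0$. Since $N_e=O(|s|)$, the zeros of $\det Z$ are bounded uniformly in $\nu$. There are no poles in the closed right half-plane, and the only imaginary zero is the simple one at the origin. By Rouché's theorem, the number of zeros with $\Re s>0$ is independent of $\nu$.

At $\nu=0$,

$$
\frac{u^HZ(s)u}{s}=\sum_n\tilde Y_n(s)|u_n|^2+\sum_{e=(n,k)}\beta_e\Big(\frac1s+K_{1,e}(s)\Big)|u_n-u_k|^2 .
$$

This has positive real part for $\Re s>0$ and $u\ne0$. The number of zeros with $\Re s>0$ is therefore zero.

*Step 4: internal modes.* Consider an eigenvector of the Jacobian with eigenvalue $s$, $\Re s\ge0$, and angle component $u$. The branch poles $-\rho\pm j$ and the zeros of $g_n$ lie in the open left half-plane, so $Z(s)u=0$. If $u=0$, the voltage, current, and power perturbations vanish. The controller states then vanish by observability. Thus $u$ determines the eigenvector.

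Steps 1–3 now give $s=0$ and $u\in\operatorname{span}\mathbf 1$. A Jordan chain at zero would give a solution with angles $t\mathbf 1+\hat u$, and hence $Z'(0)\mathbf 1+Z(0)\hat u=0$. This contradicts (13). ∎

## V. Limits of Damper Winding Emulation

The next result shows that the dependence on inertia in (12) is necessary for the law (2).

**Theorem 4 (Sharpness).** *Let $\xi\ge6$, let $\rho_{\max}$ and $\Delta_{\max}$ be as in Sec. III, and suppose*

$$
\rho_{\max}^2\,T>(\Theta+2\rho_{\max}^2)\,\xi.\tag{14}
$$

*Then some ring of identical buses $Y_n=D(1+Ts)$ has an equilibrium that satisfies Assumption 1 and Conditions 1 and 2, and whose Jacobian has an eigenvalue with positive real part.*

*Proof.* Choose $\Delta\in(0,\Delta_{\max}]$ as a rational multiple of $2\pi$ such that (14) still holds with $2c/(1+c)$ in place of $\Theta$. Take a ring of $N$ identical lines with $\rho=\rho_{\max}$ and weight $\beta$, where $N\Delta\in2\pi\mathbb Z$. Set $V_n=1$ and $\theta_n-\theta_{n+1}=\Delta$. Choose the power setpoints so that this circulating flow is an equilibrium.

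Let $\gamma=(1-c)K_1(0)$ and $D=2\beta\gamma$. For $\varphi=2\pi/N$, the vector $u_n=e^{jn\varphi}$ solves $Z(s)u=0$ if

$$
\gamma s(1+Ts)+c(1-\cos\varphi)+sK_1(s)(1-c\cos\varphi)-jd\big(\rho+sK_2(s)\big)\sin\varphi=0 .
$$

The implicit function theorem gives a root $s=ja\varphi+s_2\varphi^2+O(\varphi^3)$ with $a=\rho d/(2\gamma)$. The terms of order $\varphi^2$ give

$$
\begin{aligned}
2\gamma s_2&=\big(\gamma T+(1-c)K_1'(0)\big)a^2-\tfrac c2-adK_2(0)\\
&=\frac{1+c}{4K_1(0)}\Big[\rho^2T+\rho^2\frac{K_1'(0)}{K_1(0)}-\frac{2c}{1+c}K_1(0)-2\rho K_2(0)\Big].
\end{aligned}
$$

By (4), $|K_1'(0)|\le\rho|\alpha|\le\rho\xi$. By (9), the bracket is therefore at least

$$
\rho^2T-\Big(\frac{2c}{1+c}+2\rho^2\Big)\xi+2\rho-3\rho^3>0.
$$

Thus $s_2>0$, and $\Re s>0$ for large $N$. ∎

Let $T^\star$ be the supremum of the values $T$ for which Assumption 1 and Conditions 1 and 2 always imply stability. Theorems 2 and 4 give

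$$
\Theta-\rho_{\max}\;\le\;\frac{\rho_{\max}^2T^\star}{\xi}\;\le\;\Theta+2\rho_{\max}^2 .
$$

**Remark 1 (Marginally stable buses).** Repeat the ring calculation with $Y_n=Ms$. Then $a=\rho d/\gamma$, and $\gamma s_2$ equals $Ma^2/(2\beta)$ plus terms independent of $M$. A large ring is thus unstable for large $M$, and stays so if one bus receives a small droop. Condition 3 cannot simply be dropped from Theorem 3.

**Remark 2 (Conventional PD droop).** Replace (2) by $v_n=z_n$, and let $g\not\equiv0$ be any proper real rational function, such as PD droop with inertia. Two identical buses with unit voltage on an unloaded line have the differential mode

$$
s\big((s+\rho)^2+1\big)+2g(s)/\ell=0.
$$

After clearing denominators, the three leading coefficients do not depend on $\ell$. Hence the sum of the roots and the sum of their squares are fixed. If all roots had nonpositive real part, these two sums would bound them. But some coefficient diverges as $\ell\to0$. The system is therefore unstable for all small $\ell$.

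## VI. Tuning the Damper

Both sides of (12) scale with time, so the rule can be applied in seconds. It requires $\xi\ge6/\omega_0$, about $16$ ms at $60$ Hz, and

$$
\xi>\frac{\rho_{\max}^2}{\Theta-\rho_{\max}}\,T .
$$

For illustration, take $\rho_{\max}=0.2294$ and $T=3$ s from the case study of [1], and $\Delta_{\max}=30^\circ$. By Theorem 2, $\xi=0.23$ s stabilizes every network of such converters within Assumption 1, whatever their positive droop gains. By Theorem 4, $\xi=0.15$ s does not. On a radial network, $16$ ms suffices for every inertia by Theorem 3.

The direct feedthrough from power to voltage remains small. With $5\%$ droop and $\xi=0.23$ s, a power step of $1$ p.u. changes the voltage magnitude instantaneously by about $0.4\%$.

## VII. Conclusion

When the emulated damper winding acts on the converter flux as in (2), line dynamics become a source of damping. Within Assumption 1, one inequality then certifies passive buses on loaded networks of any size and coupling strength, with nonuniform $R/X$ ratios. The damper time constant must be roughly $\rho_{\max}^2$ times the ratio of inertia to damping. This rule is asymptotically exact for the proposed law.

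The stability results are local and concern equilibria at nominal frequency. They require every bus to implement (2) ideally with the same $\xi$. They do not cover physical synchronous machines, buses without a converter, line capacitance, reactive power droop, or the finite bandwidth of inner loops. Finding the coupling limits that return when these effects are included is a natural next step.

## Appendix: Proof of Lemmas

Write $r=\rho_{\max}$, $\lambda=\Theta-r$, and $\varepsilon=\xi/T_0=r^2/\lambda$. Since $\lambda>0.594$,

$$
\varepsilon\le0.57\,r\le0.19 .
$$

We have $|\alpha|^2=\xi^2-2\xi\rho b+\rho^2b$. Thus $|\alpha|\le\xi$ for $\rho\le1/3$, and $|\alpha|\le1.02\,\xi$ for every $\rho>0$.

The even and odd parts of (4) give

$$
\begin{aligned}
\Re K_1(j\omega)+j\Re K_2(j\omega)&=K(0)-\frac{\rho\alpha\omega^2}{b\zeta(\zeta^2+\omega^2)},\\
\Im K_1(j\omega)+j\Im K_2(j\omega)&=-\frac{\rho\alpha\omega}{b(\zeta^2+\omega^2)}.
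\end{aligned}\tag{15}
$$

In the slow range, $\omega<r/\xi\le1/18$ and $1-\omega^2\le b|\zeta^2+\omega^2|\le1+\omega^2$.

### Proof of Lemma 1

Choose $z_n,z_k$ with $z_n/z_k=e^{\eta+j\Delta}$ and $|z_nz_k|=1$. By (7), up to a real term,

$$
b\,u^HN_e(j\omega)u=\tfrac12W(j\omega)|z_nu_n-z_ku_k|^2+\tfrac12\overline{W(-j\omega)}\,|\bar z_nu_n-\bar z_ku_k|^2 .
$$

The two coefficients have imaginary parts $h(\omega)/2$ and $-h(-\omega)/2$. By (10), the first is positive and the second is nonnegative when $\omega\ge\rho/\xi$. ∎

### Proof of Lemma 2

*Step 1: parameter bounds.* At $s=j\omega$, define real numbers $x,x',y,y'$ by

$$
sK_1=\tau^2x'+j\tau x,\qquad sK_2=\tau^2y'+j\tau y .
$$

By (15), $|x+jy-K(0)/T_0|\le0.004\rho\varepsilon$ and $|x'+jy'|\le1.01\rho\varepsilon^2/\xi$. Also $\tau<r/\varepsilon$. With (9) and $\xi\ge6$, we obtain

$$
\begin{gathered}
(1-0.004r)\varepsilon\le x\le1.013\varepsilon,\qquad-0.2\varepsilon\le y\le1.01\rho\varepsilon,\\
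|x'|,|y'|\le0.17r\varepsilon^2,\qquad0<\tau^2\varepsilon\le1 .
\end{gathered}\tag{16}
$$

The rest of the proof uses no other property of $x,x',y,y',\tau$.

Set $\mu=x+x'$, $m=\tau^2\mu$, and $\varrho=\rho+\tau^2y'-y$. Then (16) implies

$$
\begin{gathered}
|x'|,|y'|\le0.033r\varepsilon,\qquad\tau^2|x'|,\tau^2|y'|\le0.057\varepsilon\le0.011,\qquad|y|\le0.34\varepsilon,\\
0.987\varepsilon\le(1-0.037r)\varepsilon\le\mu\le0.59r,\qquad m\le1.03,\qquad|\varrho|\le r+0.26\varepsilon .
\end{gathered}\tag{17}
$$

In particular,

$$
\frac{\varrho^2}{\mu}\le\frac{\lambda+0.56r}{1-0.037r}\le\lambda+0.6r=\Theta-0.4r.\tag{18}
$$

We also use $c\ge\sqrt3/2$, $|d|\le1/2$, $c_\eta:=\cosh\eta\le1.017$, and $|d_\eta|\le0.184$, where $d_\eta:=\sinh\eta$.

*Step 2: reduction of (a) to one variable.* If exactly one entry of $u$ is nonzero, the function in (a) is a positive multiple of one of the numbers $c\pm\rho d+me^{\pm\eta}$. Both are positive.

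If both entries are nonzero, write $u_n/u_k=e^{2X/q+j\phi}$ and $\kappa=1-2/q=1/(1+\tau^2)$. The function in (a), divided by $2|u_nu_k|^{q/2}$, is

$$
L(X)-\tfrac12\Re\Big\{(1-j\tau)\big[(A+B)e^{\kappa X-j\phi}+(A-B)e^{-\kappa X+j\phi}\big]\Big\},\tag{19}
$$

where

$$
L(X)=c\cosh X+\rho d\sinh X+m\cosh(X+\eta)>0.
$$

Let $C=\cosh X$ and $S=\sinh X$. Then $L=L_0C+L_1S$, with $L_0=c+mc_\eta$ and $L_1=\rho d+md_\eta$.

The minimum of (19) over $\phi$ is $L(X)-\sqrt{G(\kappa X)}$, where

$$
\begin{aligned}
G(t)&=\tfrac14\big|(1-j\tau)(A+B)e^t+(1+j\tau)(\bar A-\bar B)e^{-t}\big|^2\\
&=\tfrac1{4\kappa}\big(|A+B|^2e^{2t}+|A-B|^2e^{-2t}\big)+\text{const}
\end{aligned}
$$

and $G(0)=c^2(1+m)^2+\tau^2d^2\varrho^2$.

By (17), $\Re(A\pm B)\ge0.989c-0.345|d|>0.68$. Hence $G(t)-0.46\,\kappa^{-1}\sinh^2t$ is convex. Apply convexity between $0$ and $X$, and use $|\sinh\kappa X|\le\kappa|S|$. This gives

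$$
G(\kappa X)\le G(0)+(|A|^2+|B|^2)S^2+2\Re(A\bar B)SC-0.46(1-\kappa)S^2 .
$$

Since $C^2-S^2=1$ and $1-\kappa=m/(m+\mu)$, it follows that

$$
\frac{L(X)^2-G(\kappa X)}{m}\ge P_0C^2+2P_1SC+\Big(P_2+\frac{0.46}{m+\mu}\Big)S^2,\tag{20}
$$

where

$$
mP_0=L_0^2-G(0),\qquad mP_1=L_0L_1-\Re(A\bar B),\qquad mP_2=L_1^2+G(0)-|A|^2-|B|^2 .
$$

*Step 3: the form (20) is nonnegative.* Expanding $P_0$, and then using (18) and $2c/(1+c)\ge\Theta$,

$$
P_0=d_\eta^2\Big(\frac{2c}{1+c_\eta}+m\Big)+d^2\Big(\frac{2c}{1+c}+m-\frac{\varrho^2}{\mu}\Big)\ge d_\eta^2\frac{L_0}{c_\eta}+d^2(m+0.4r).
$$

Next, $P_1=d_\eta L_0+d\,\Gamma$, where

$$
\Gamma=\rho c_\eta-\frac c\mu\big(\rho x'+y'+\tau^2x'y'\big)-\frac{cxy}{\mu}.
$$

By (16) and (17), $|\Gamma|\le(1.017+0.046+0.2)r\le0.43$. The Cauchy–Schwarz inequality and $\mu\le0.59r$ give

$$
P_1^2\le P_0\Big(c_\eta L_0+\frac{0.43^2}{m+0.4r}\Big)\le P_0\Big(c_\eta L_0+\frac{0.28}{m+\mu}\Big).
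$$

It remains to show $P_2\ge c_\eta L_0$. Expanding, and again using (16) and (17),

$$
\begin{aligned}
P_2&=\frac{c^2x}{\mu}(2+m+\tau^2x'-x)+2\rho dd_\eta+md_\eta^2+\frac{d^2}{\mu}\big(\varrho^2-2\rho y'-\tau^2y'^2-y^2\big)\\
&\ge0.98c^2(1.79+m)-0.062-0.008 .
\end{aligned}
$$

Also $c_\eta L_0\le1.02c+1.04m$. The difference

$$
0.98c^2(1.79+m)-0.07-1.02c-1.04m
$$

increases in $c\in[\sqrt3/2,1]$ and decreases in $m\in[0,1.03]$. At $c=\sqrt3/2$ and $m=1.03$ it exceeds $0.04$. Thus (20) is nonnegative, and so is (19). This proves (a).

*Step 4: proof of (b).* The matrix $\operatorname{diag}(w)N_e(0)$ is real symmetric, so it does not contribute. Put $e^{2X}=w_n/w_k$. Then

$$
\cosh X=\frac{c}{\sqrt{c^2-\rho^2d^2}},\qquad \sinh X=\frac{-\rho d}{\sqrt{c^2-\rho^2d^2}}.
$$

In the variables $\sqrt{w_n}u_n$ and $\sqrt{w_k}u_k$, the function in (b) is $\tau x$ times a Hermitian form. Its diagonal entries are $e^{\pm\eta}$. Its off-diagonal entry has squared modulus

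$$
\frac{(c^2-\rho d^2y/x)^2+c^2d^2\tau^2(y'-\rho x')^2/x^2}{c^2-\rho^2d^2}.
$$

By (16), $|\rho y/x|\le0.12$ and $\tau^2(y'-\rho x')^2/x^2\le0.01$. The numerator is therefore at most $(1-0.88d^2)^2+0.01d^2\le1-1.5d^2$. The denominator is at least $1-\frac{10}9d^2$. The form is positive semidefinite with positive diagonal, and hence dissipative. ∎

### Proof of Lemma 3

Take $x+jy=K(0)/T_0$ and $x'=y'=0$. These values satisfy (16) for all small $\tau>0$, so (19) is nonnegative. At $\phi=0$ this reads

$$
c\cosh X+\rho d\sinh X+\tau^2x\cosh(X+\eta)\ge c(1+\tau^2x)\cosh\kappa X+d(\rho+\tau^2y)\sinh\kappa X .
$$

The two sides agree at $\tau=0$. Comparing the terms of order $\tau^2$ at fixed $X$ gives

$$
x\cosh(X+\eta)-cx\cosh X-dy\sinh X\ge-X(c\sinh X+\rho d\cosh X).
$$

Set $e^{2X}=w_n/w_k$ and multiply by $2T_0\sqrt{w_nw_k}$. By (8), the left side becomes $w^\top N_e'(0)\mathbf 1$, and the right side becomes $-\frac12T_0\,w^\top N_e(0)\ln w$. ∎

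### Proof of Lemma 4

The case $\omega=0$ is (9). For $\omega>0$, let $f_\pm=(1\pm\omega)^2/(\rho^2+(1\pm\omega)^2)$. By (4) and (10),

$$
b\,\Re K_1(j\omega)=\frac{h(\omega)-h(-\omega)}{2\omega}=\frac\xi2(f_++f_-)+\frac{2\rho^3}{|\zeta^2+\omega^2|^2}>0 .
$$

Now let $\omega\le1/18$. Since $f_+\ge b$ and $\rho^3b\ge\rho-\frac12$, we have $\Re K_1\ge3+\rho^3b\ge\rho$. By (15) and $T_0>5\xi$,

$$
|\Im K_1|\le1.03\,\xi\rho\omega\le\omega T_0\,\Re K_1 .\qquad∎
$$
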